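# Optimal oracle inequalities for least squares neural network regression estimates in case of measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric regression is studied for a sample whose independent variables are observed with arbitrary errors. An oracle inequality is proved for least squares neural network estimates with a penalty on the Lipschitz constant. For networks with $k$ neurons and Lipschitz constant $L$, and errors of average size $\delta\le 1/L$, it adds the terms $k\log(n)^2/n$ and $L\delta\sqrt{\log(e/(L\delta))}$ to the approximation error. Both terms are optimal, including the logarithms. Moreover, every oracle inequality of this type that holds for some estimate holds, up to a constant factor, for one of these estimates. This sharpens the main theorem of Kohler and Mehnert and answers their question about adaptation to the size of the errors. Such adaptation is impossible in general, but possible given a bound on the uniform approximation of the regression function by Lipschitz networks. As an application, the exact minimax rate for Barron classes is obtained at every error level.

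*AMS classification:* Primary 62G08; secondary 62G35, 62C20.

*Key words and phrases:* adaptation, least squares estimates, measurement error, minimax rate, neural networks, oracle inequality.

## 1 Introduction

Consider a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with $\mathbf EY^2<\infty$, and independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. The best mean square predictor of $Y$ is the regression function $m(x)=\mathbf E\{Y|X=x\}$. The excess prediction error of any other function $f$ is its $L_2$ error
$$\|f-m\|^2=\int|f(x)-m(x)|^2\,\mathbf P_X(dx).$$
We call the expected $L_2$ error of an estimate its risk. Background can be found in Györfi et al. (2002).

Often the $X_i$ are not available exactly. Independent noise with a known distribution can be treated by deconvolution (Fan and Truong (1993)). Kohler and Mehnert (2009) dropped all such structure. In their model one observes $(\bar X_1,Y_1),\dots,(\bar X_n,Y_n)$, and the quality of the data is described only by
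$$\Delta_n=\frac1n\sum_{i=1}^n\|X_i-\bar X_i\|_2. \tag{1}$$
They use classes $\mathcal F_{k,n}$ of logistic networks with $k$ neurons, inner weights of norm at most $\alpha_n$, and absolute outer weights summing to at most $\beta_n\asymp\log n$. Suppose that $m$ is bounded, $Y$ is sub-Gaussian, and the first half of the observed data is independent of the second half of the exact data. Their main theorem then bounds the risk of a least squares estimate by a constant times
$$\alpha_n\log(n)^2\,\mathbf E\Delta_n+\min_{k\le n}\Big(\frac{k\log(n)^5}{n}+\inf_{f\in\mathcal F_{k,n}}\|f-m\|^2\Big). \tag{2}$$
For the class of Barron (1993) they take $\alpha_n\asymp n^{1/4}$ and obtain the rate $(\log(n)^5/n)^{1/2}$ when $\mathbf E\Delta_n=O(n^{-3/4})$. They leave open how to choose $\alpha_n$ from the data so as to get the best rate for the actual size of the errors.

A bound on (1) is a form of Wasserstein contamination. Minimax results for such contamination in location models, linear regression and density estimation are due to Zhu, Jiao and Steinhardt (2022), Liu and Loh (2021) and Chao and Dobriban (2023). Regularization and risk bounds in terms of Lipschitz constants are familiar from distributionally robust optimization with a given radius, see, e.g., Farokhi (2020) and Nietert, Goldfeld and Shafiee (2023). Shi et al. (2026) study deep networks with uniformly bounded Lipschitz constants, with an application to estimated covariates. For exact data, Ma and Yang (2026) determine the minimax rate $n^{-(d+2s)/(2d+2s)}$ for Barron classes of order $s$ up to logarithmic factors. For density estimation in Huber's contamination model, Liu and Gao (2019) show that one can adapt to the smoothness or to the contamination level, but not to both.

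In this article we determine which inequalities of the type (2) are possible. Theorem 1 needs no independence assumption on the errors. It replaces the bounds on the weights by an arbitrary penalty on the Lipschitz constant of the network, and it reduces both logarithmic factors to their optimal order (Theorem 2). The resulting family of inequalities cannot be improved by any estimate (Corollary 2). Theorem 3 gives a data-dependent choice of the Lipschitz bound. For Barron's class and $\mathbf E\Delta_n\le\delta\le1$ we obtain the exact minimax rate
$$n^{-\frac{d+2}{2d+2}}+\delta\sqrt{\log(e/\delta)}$$
without knowledge of $\delta$ (Theorem 4). In contrast, the estimate of Kohler and Mehnert can have risk of order $\min\{1,n^{1/4}\delta\}$ or more.

The proofs use several known ideas: the offset symmetrization of Liang, Rakhlin and Sridharan (2015), Maurey's sampling argument, and lower bounds from indistinguishable pairs as in Donoho and Liu (1988). Our selection rule is a variant of the method of Lepski (1990), used in the reverse direction as in Liu and Gao (2019).

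### 1.1 Notation

Throughout, $n\ge3$, the number $s>0$ is fixed, and $D$ is either $\mathbb R^d$ or the closed unit ball. For $f:D\to\mathbb R$, let $\|f\|_\infty$ and $\operatorname{Lip}(f)$ be the supremum norm and the Lipschitz constant on $D$. Set $\|f\|_n^2=\frac1n\sum_if(X_i)^2$ and $Tf=\max\{-1,\min\{f,1\}\}$. The first unit vector is $\mathbf e$, the first coordinate of $x$ is $x^{(1)}$, and $z_+=\max\{z,0\}$.

The letter $c$ denotes positive constants which may change from line to line. All constants depend only on $d$ and $s$, and also on $C$ where the class $\mathcal B_{s,C}$ is involved. Define
$$\psi(0)=0,\qquad \psi(u)=u\sqrt{\log(e/u)}\quad(0<u\le1),\qquad\psi(u)=1\quad(u>1).$$
This function is continuous, nondecreasing and concave.

### 1.2 Outline

Section 2 introduces the estimates and Section 3 presents the results. They are proved in Section 4, apart from two lemmas deferred to the appendix.

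## 2 Definition of the estimates

We assume that $X\in D$ almost surely and that
$$\|m\|_\infty\le1,\qquad \mathbf E\,e^{Y^2}\le2. \tag{3}$$
For bounded $m$ and sub-Gaussian $Y$ this is only a choice of scale. The $\bar X_i$ are arbitrary random variables and may depend on the whole sample. Projection onto $D$ increases none of the errors, so we take $\bar X_i\in D$.

Let $\sigma(u)=1/(1+e^{-u})$. A network with $k\ge1$ neurons is a function
$$g(x)=w_0+\sum_{j=1}^kw_j\,\sigma(a_j^Tx+b_j).$$
Let $\mathcal F_k$ consist of those with $\sum_{j=0}^k|w_j|\le n^2$, where $a_j\in\mathbb R^d$ and $b_j\in\mathbb R$ are unrestricted. Set $k(g)=\inf\{k:g\in\mathcal F_k\}$.

A network can be simple because it has few neurons or because it has a small Fourier norm. Put $\varphi_\nu(x)=\cos(\nu^Tx+\pi/4)$ for $\nu\in\mathbb Z^d$. These functions form an orthogonal basis of $L_2([-\pi,\pi]^d)$. If $D$ is the unit ball, let
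$$|f|_s=\inf\Big\{\sum_\nu(1+\|\nu\|_2)^s|\theta_\nu|\ :\ f=\sum_\nu\theta_\nu\varphi_\nu\text{ on }D\Big\}.$$
If $D=\mathbb R^d$, let $|f|_s=\infty$. With $r_n=n^{-(d+2s)/(2d+2s)}$, define the complexity
$$\kappa(g)=\min\Big\{\frac{k(g)\log(n)^2}{n},\ (1+|g|_s)^{\frac d{d+s}}\,r_n\Big\}\ \ge\frac1n.$$
Let $\mathcal F$ be the set of all networks with $\kappa(g)<\infty$. Our criterion is
$$M(g)=\frac1n\sum_{i=1}^n|Tg(\bar X_i)-Y_i|^2+\lambda\,\kappa(g),$$
where $\lambda=4c_0$ and $c_0$ is the constant of Lemma 1.

*Penalized estimate.* Let $A:[0,\infty)\to[0,\infty]$ satisfy $A(0)<\infty$. Choose $\hat g\in\mathcal F$ minimizing $M(g)+12A(\operatorname{Lip}(g))$ up to $1/n$, and set $m_n^A=T\hat g$.

*Data-dependent Lipschitz bound.* Let $0\le L_0\le\dots\le L_n$. Call $g_0,\dots,g_j\in\mathcal F$, where $j\le n$, a chain if for all $i\le j$
$$\operatorname{Lip}(g_i)\le L_i,\qquad \|g_i-g_{i-1}\|_\infty\le3\cdot2^{-i}\ \ (i\ge1),\qquad M(g_i)<\inf_{g\in\mathcal F:\operatorname{Lip}(g)\le L_i}M(g)+6\cdot4^{-i}.$$
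Chains with $j=0$ always exist. Take a longest chain $\hat g_0,\dots,\hat g_J$ and set $\tilde m_n=T\hat g_J$.

Both choices can be made measurably. Networks, paired with their finite penalties, form a separable metric space under locally uniform convergence, and the criteria are continuous on it. The same applies to tuples obeying the first two chain conditions, and the third condition is open. So all selections, and all suprema below, can be restricted to fixed countable sets.

## 3 Main results

The errors enter our bounds through
$$\Gamma(L)=\psi(L\Delta_n). \tag{4}$$
They are called *nondifferential* if, given all $X_j$ and $\bar X_j$, the $Y_i$ are independent with laws $\mathbf P_{Y|X=X_i}$. Rounding errors are an example. For such errors, Theorems 1 and 3 also hold, for the same estimates, with
$$\Gamma(L)=\frac1n\sum_{i=1}^n\min\{1,L^2\|X_i-\bar X_i\|_2^2\}. \tag{5}$$

**Theorem 1** *Assume (3). For every penalty $A$,*
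$$\mathbf E\|m_n^A-m\|^2\le c_1\Big(\inf_{g\in\mathcal F}\big\{\|g-m\|^2+\kappa(g)+A(\operatorname{Lip}(g))\big\}+\mathbf E\sup_{L\ge0}\big(\Gamma(L)-A(L)\big)_+\Big),$$
*where $c_1\ge1$ depends only on $d$ and $s$.*

**Corollary 1** *Assume (3). Let $L\ge0$, and let $A=0$ on $[0,L]$ and $A=\infty$ elsewhere. Then*
$$\mathbf E\|m_n^A-m\|^2\le c_1\Big(\psi(L\,\mathbf E\Delta_n)+\min_{k\ge1}\Big\{\frac{k\log(n)^2}{n}+\inf_{g\in\mathcal F_k:\operatorname{Lip}(g)\le L}\|g-m\|^2\Big\}\Big).$$

**Proof.** The supremum in Theorem 1 equals $\psi(L\Delta_n)$. Apply Jensen's inequality. $\square$

**Remark 1.** Corollary 1 implies the bound (2) without the independence assumption. Take $D=\mathbb R^d$, $L=\alpha_n\beta_n$, and $\beta\ge1$ so large that $Y/\beta$ satisfies (3). Estimate $m/\beta$ and multiply the result by $\beta$. Since $\psi(u)\le c\sqrt{\log n}\,(u+1/n)$, we get (2) for large $n$ with $\beta^2\log(n)^{3/2}$ in place of $\log(n)^2$ and $\beta^2\log(n)^2$ in place of $\log(n)^5$. If the scale is unknown, $\beta=\log\log n$ works for large $n$. The main gain, however, is that $L$ can stay bounded while the weights grow.

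The next theorem shows that neither the error term nor the complexity term can be reduced.

**Theorem 2** *Let $D=\mathbb R^d$ and $L>0$.*

*(a) For every $\delta>0$ there are distributions $P_0,P_1$ satisfying (3), with regression functions $0$ and $\tanh(Lx^{(1)})$, and measurement errors for $P_0$ with $\Delta_n\le\delta$, such that the following holds. For every estimate, its risk under $P_0$ with these errors plus its risk under $P_1$ without errors is at least $\psi(L\delta)/23$. If only $\mathbf E\Delta_n\le\delta$ is required, the errors can be taken of the form $\bar X_i=\tau(X_i,Y_i)$.*

*(b) Let $2\le k\le n/16^4$. For every estimate there is a distribution satisfying (3), with $m\in\mathcal F_k$ and $\operatorname{Lip}(m)\le L$, under which its risk from exact data is at least $c\,k\log(n/k)^2/n$.*

**Remark 2.** The function $\tanh(Lx^{(1)})=2\sigma(2Lx^{(1)})-1$ lies in $\mathcal F_1$ and has Lipschitz constant $L$. Fix $\gamma>0$. For large $n$, the minimax risk under (3), $m\in\mathcal F_k$, $\operatorname{Lip}(m)\le L$ and $\mathbf E\Delta_n\le\delta$ is therefore of exact order
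$$\frac{k\log(n)^2}{n}+\psi(L\delta),$$
uniformly in $2\le k\le n^{1-\gamma}$, $L>0$ and $\delta\ge0$.

We can now describe all attainable oracle inequalities. Let $\Phi:[0,\infty)^2\to[0,\infty]$ be nondecreasing in both arguments with $\Phi(0,0)<\infty$, and let $K,K'\ge1$. All three may depend on $n$. Consider the statements
$$\mathbf E\|m_n-m\|^2\le K\inf_{g\in\mathcal F}\big\{\|g-m\|^2+\kappa(g)+\mathbf E\,\Phi(\operatorname{Lip}(g),\Delta_n)\big\} \tag{6}$$
for all distributions satisfying (3) and all measurement errors, and
$$\psi(L\delta)\le K'\Big(\Phi(L,0)+\Phi(0,\delta)+\frac{\log(n)^2}{n}\Big)\quad\text{for all }L,\delta\ge0. \tag{7}$$

**Corollary 2** *Let $D=\mathbb R^d$. If any estimate $m_n$ satisfies (6), then (7) holds with $K'=46K$. Conversely, if (7) holds, then $m_n^A$ with $A(L)=K'\Phi(L,0)$ satisfies (6) with $K=2c_1K'$.*

**Proof.** Apply (6) with $g=m$ to the two situations of Theorem 2(a) and add. This gives (7). Conversely, by (7) the supremum in Theorem 1 is at most $K'(\Phi(0,\Delta_n)+\log(n)^2/n)$. Now use $\kappa(g)\ge\log(n)^2/n$ and the monotonicity of $\Phi$. $\square$

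**Remark 3.** Take $L=1/\delta=n^{1/4}$ in Theorem 2(a). An estimate attaining the infimum of (2) over $\alpha_n$, uniformly under (3), would make both risks tend to zero. But their sum is at least $1/23$. So no data-dependent choice of $\alpha_n$ attains this infimum. This remains true for errors $\bar X_i=\tau(X_i,Y_i)$, which satisfy the independence assumption of Kohler and Mehnert.

The example also shows that the factor $\alpha_n$ is inherent in their estimate. Take $L=\alpha_n/2$ and errors of size $1/L$. By (2) its risk under $P_1$ tends to zero, so its risk under $P_0$ is eventually at least $1/24$. Now switch these errors on only with probability $L\delta\le1$. Then $\mathbf E\Delta_n\le\delta$, and the risk is at least $\alpha_n\delta/48$, although $m=0$.

Adaptation thus requires side information. One possibility is an almost sure bound $\Delta_n\le\delta_0$. With $A(L)=\psi(L\delta_0)$ the last term of Theorem 1 vanishes, and the estimate adapts to the Lipschitz constant. The next theorem uses information on $m$ instead, and none on the errors.

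**Theorem 3** *Assume (3). Let $j\le n$ be any index for which there are $g_0^*,\dots,g_j^*\in\mathcal F$ with $\|g_i^*-m\|_\infty\le2^{-i}$ and $\operatorname{Lip}(g_i^*)\le L_i$ for all $i\le j$. Then*
$$\mathbf E\|\tilde m_n-m\|^2\le c\Big(4^{-j}+\max_{i\le j}\kappa(g_i^*)+\mathbf E\,\Gamma(L_j)\Big).$$

To obtain rates, let $\mathcal B_{s,C}$ be the set of continuous integrable $f:\mathbb R^d\to[-1,1]$ whose Fourier transform satisfies $\int\|\omega\|_2^s|\hat f(\omega)|\,d\omega\le C$. Kohler and Mehnert consider $s=1$. Put $\rho=\min\{s,1\}$.

**Theorem 4** *Let $D$ be the unit ball and $C>0$. Define $\tilde m_n$ with $L_i=c_2\,2^{i(1-\rho)/\rho}$, where $c_2$ is the constant of Lemma 5. Consider all distributions satisfying (3) with $m\in\mathcal B_{s,C}$. For every $\delta\in[0,1]$, the maximal risk of $\tilde m_n$ and the minimax risk both have the following order, with constants depending only on $d,s,C$.*

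*(a) Over all errors with $\mathbf E\Delta_n\le\delta$:*
$$n^{-\frac{d+2s}{2d+2s}}+\psi(\delta)^{\frac{2\rho}{1+\rho}}.$$

*(b) Over all nondifferential errors with $\mathbf E\frac1n\sum_i\|X_i-\bar X_i\|_2^2\le\delta^2$:*
$$n^{-\frac{d+2s}{2d+2s}}+\delta^{2\rho}.$$

**Remark 4.** For $s=1$, the rate $(\log(n)^5/n)^{1/2}$ is attainable in (a) exactly when $\delta=O(n^{-1/2}\log(n)^2)$, compared with the earlier sufficient condition $\delta=O(n^{-3/4})$. The estimate in Theorem 4 uses $s$, $C$ and the bound on $X$, but not $\delta$. If $s\ge1$ and $C$ is unknown, Theorem 1 and Lemma 5 give the rate $r_n+\ell_n\psi(\delta)$ for any Lipschitz bound $\ell_n\to\infty$. These results rely on the Fourier part of $\kappa$, which does not restrict the number of neurons. We make no claim about computational cost.

## 4 Proofs

We use the following consequence of Chebyshev's inequality twice: for i.i.d. $V_i\ge0$,
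$$\mathbf EV_1^2\le2\quad\Longrightarrow\quad\mathbf P\Big\{\frac1n\sum_iV_i>3\Big\}\le\frac{2}{n(3-\sqrt2)^2}\le\frac1n. \tag{8}$$
Let $U_1,\dots,U_n$ be independent uniform signs, independent of everything else. The first lemma is proved in Appendix A.

**Lemma 1** *There is a constant $c_0$ with the following property. Let $z_i\in D$, let $\phi_i:[-1,1]\to[-2,2]$ be 1-Lipschitz, and let $\xi_i\in\mathbb R$ satisfy $\frac1n\sum_i\exp(\xi_i^2/128)\le3$. Then, with $v_i(g)=\phi_i(Tg(z_i))$,*
$$\mathbf E\sup_{g\in\mathcal F}\Big(\frac1n\sum_{i=1}^n\big(U_i\xi_iv_i(g)-v_i(g)^2\big)-c_0\kappa(g)\Big)_+\le\frac cn.$$

**Lemma 2** *Assume (3). Let $Z_i=X_i$ for all $i$, or let the errors be nondifferential and $Z_i=\bar X_i$ for all $i$. Put $\epsilon_i=Y_i-m(X_i)$, $u_i(g)=Tg(Z_i)-m(X_i)$ and*
$$S_1=\sup_{g\in\mathcal F}\big(\|Tg-m\|^2-2\|Tg-m\|_n^2-\lambda\kappa(g)\big)_+,$$
$$S_2=\sup_{g\in\mathcal F}\Big(\frac4n\Big|\sum_i\epsilon_iu_i(g)\Big|-\frac1n\sum_iu_i(g)^2-\lambda\kappa(g)\Big)_+.$$
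*Then $S=S_1+S_2$ satisfies $\mathbf ES\le c/n$.*

**Proof.** Let $h=(Tg-m)^2/4$, so that $0\le h\le1$. Let $P_n$ and $P_n'$ be the empirical measures of the $X_i$ and of an independent copy. By Jensen's inequality, replacing $\mathbf Eh(X)$ by $P_n'h$ can only increase $\mathbf ES_1$. We have
$$P_n'h-2P_nh=\tfrac32(P_n'-P_n)h-\tfrac12(P_n'+P_n)h.$$
Swapping the two samples at random and splitting the supremum gives
$$\mathbf ES_1\le4\,\mathbf E\sup_g\Big(\frac1n\sum_i\big(3U_ih(X_i)-h(X_i)\big)-c_0\kappa(g)\Big)_+.$$
Since $h\ge h^2$, Lemma 1 with $\xi_i=3$ and $\phi_i(t)=(t-m(X_i))^2/4$ bounds this by $c/n$.

For $S_2$, condition on all $X_i,Z_i$ and draw conditionally independent copies $Y_i'$ of the $Y_i$. The variables $\xi_i=4(Y_i-Y_i')$ are conditionally independent and symmetric. Hence
$$\mathbf ES_2\le2\,\mathbf E\sup_g\Big(\frac1n\sum_i\big(U_i\xi_iu_i(g)-u_i(g)^2\big)-\lambda\kappa(g)\Big)_+.$$
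Unconditionally the $\xi_i$ are i.i.d., with $\mathbf E\exp(\xi_1^2/64)\le\mathbf E\exp((Y_1^2+Y_1'^2)/2)\le2$. By (8), Lemma 1 applies outside an event $B$ of probability at most $1/n$. The supremum never exceeds $V=\frac1n\sum_i\xi_i^2$, and
$$\mathbf E\{VI_B\}\le\mathbf EV\cdot\mathbf P(B)+\sqrt{\operatorname{Var}(V)\,\mathbf P(B)}\le c/n.\qquad\square$$

The next lemma compares the observed criterion with the true $L_2$ error, for all Lipschitz constants at once. Set
$$\bar M(g)=M(g)-\frac1n\sum_i\epsilon_i^2,\qquad G=\Big\{\frac1n\sum_ie^{Y_i^2/2}\le3\Big\}.$$
By (8), $\mathbf P(G^c)\le1/n$.

**Lemma 3** *Assume (3), and let $\Gamma$ be given by (4), or by (5) for nondifferential errors. There is a random variable $S\ge0$ with $\mathbf ES\le c/n$ such that on $G$, for all $g\in\mathcal F$ and $L=\operatorname{Lip}(g)$,*
$$\tfrac18\|Tg-m\|^2-12\Gamma(L)-S\ \le\ \bar M(g)\ \le\ 3\|Tg-m\|_n^2+2\lambda\kappa(g)+12\Gamma(L)+S.$$

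**Proof.** Put $Q(Z)=\frac1n\sum_i(|Tg(Z_i)-Y_i|^2-\epsilon_i^2)$, so that $\bar M(g)=Q(\bar X)+\lambda\kappa(g)$. For $Z$ as in Lemma 2, let $q(Z)=\frac1n\sum_iu_i(g)^2$. Then $Q(Z)=q(Z)-\frac2n\sum_i\epsilon_iu_i(g)$, and so
$$|Q(Z)-q(Z)|\le\tfrac12\big(q(Z)+\lambda\kappa(g)+S_2\big). \tag{9}$$
Let $t_i=\min\{1,L\|X_i-\bar X_i\|_2\}$, with average $\bar t$. We have $|Tg(\bar X_i)-Tg(X_i)|\le2t_i$.

In case (4) take $Z=X$. If $\bar t>0$, Jensen's inequality with weights $t_i/(n\bar t)$ shows that on $G$
$$\exp\Big(\frac12\Big(\frac1{n\bar t}\sum_it_i|Y_i|\Big)^2\Big)\le\frac1{n\bar t}\sum_it_ie^{Y_i^2/2}\le\frac3{\bar t}.$$
Thus $\frac1n\sum_it_i|Y_i|\le2\psi(\bar t)$, which also holds for $\bar t=0$. It follows that
$$|Q(\bar X)-Q(X)|\le\frac4n\sum_it_i(1+|Y_i|)\le12\psi(\bar t)\le12\Gamma(L).$$

In case (5) take $Z=\bar X$. Since $\Gamma(L)=\frac1n\sum_it_i^2$,
$$\tfrac12q(X)-4\Gamma(L)\le q(\bar X)\le2q(X)+8\Gamma(L).$$

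In both cases (9) yields, with $R=12\Gamma(L)+\frac12(\lambda\kappa(g)+S_2)$,
$$\tfrac14q(X)-R\le Q(\bar X)\le3q(X)+R.$$
Finally, $q(X)=\|Tg-m\|_n^2\ge\frac12(\|Tg-m\|^2-\lambda\kappa(g)-S_1)$. Adding $\lambda\kappa(g)$ gives the claim. $\square$

**Proof of Theorem 1.** Let $\Lambda=\sup_L(\Gamma(L)-A(L))_+$ and fix $g\in\mathcal F$. We use $\Gamma\le A+\Lambda$, Lemma 3 and the definition of $\hat g$. On $G$,
$$\begin{aligned}\tfrac18\|m_n^A-m\|^2&\le\bar M(\hat g)+12A(\operatorname{Lip}(\hat g))+12\Lambda+S\\&\le\bar M(g)+12A(\operatorname{Lip}(g))+12\Lambda+S+1/n\\&\le3\|Tg-m\|_n^2+2\lambda\kappa(g)+24A(\operatorname{Lip}(g))+24\Lambda+2S+1/n.\end{aligned}$$
On $G^c$ the $L_2$ error is at most 4. Take expectations, and use $\mathbf E\|Tg-m\|_n^2\le\|g-m\|^2$ and $1/n\le\kappa(g)$. $\square$

The lower bounds for arbitrary errors come from moving rare, large responses according to their sign.

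**Lemma 4** *Let $0<p\le1$, $h>0$, $t=\sqrt{\log(1+1/p)}$ and $a=pt$. There are distributions $P_0,P_1$ with $\mathbf Ee^{Y^2}=2$ and $X$ uniform on $\{\pm h\mathbf e\}$, whose regression functions at $\pm h\mathbf e$ equal $0$ and $\pm a$, respectively. There are errors for $P_0$ with $\Delta_n\le2ph$ such that, for every estimate, the risk under $P_0$ with errors plus the risk under $P_1$ without errors is at least $a^2/4$. The same bound holds for errors $\bar X_i=\tau(X_i,Y_i)$ with $\mathbf E\Delta_n=ph$.*

**Proof.** Under $P_0$, let $Y$ be independent of $X$, equal to $t$ and $-t$ with probability $p/2$ each, and zero otherwise. Put $\tau(x,y)=\operatorname{sign}(y)h\mathbf e$ for $y\ne0$, and $\tau(x,0)=x$. Let $P_1$ be the law of $(\tau(X,Y),Y)$, with regression function $m_1$. These distributions have the stated properties, and $\mathbf E\|\tau(X,Y)-X\|_2=ph$.

Set $\bar X_i=\tau(X_i,Y_i)$ for all $i$ if this gives $\Delta_n\le2ph$, and $\bar X_i=X_i$ for all $i$ otherwise. By Markov's inequality, with probability at least $1/2$ the observed data coincide with $(\tau(X_i,Y_i),Y_i)_{i\le n}$, which is an exact sample from $P_1$. Every function $f$ satisfies $\|f\|^2+\|f-m_1\|^2\ge a^2/2$, and the bound follows. For the last assertion, always apply $\tau$. $\square$

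**Proof of Theorem 2.** (a) Let $u=\min\{1,L\delta\}$. By continuity we can choose $p$ in Lemma 4 with $4p^2t=u$. Since $4t\ge4\sqrt{\log2}>e$, we have $p^2\le u/e$. Hence
$$t^2\ge\tfrac12\log(e/u),\qquad a^2=\frac{ut}4\ge\frac{\psi(L\delta)}{4\sqrt2},\qquad a^2\le p<\tfrac34.$$
Take $h=\operatorname{artanh}(a)/L$, so that $\tanh(Lx^{(1)})$ is a regression function of $P_1$. As $\operatorname{artanh}(a)\le a/\sqrt{1-a^2}\le2a$, we get $2ph\le4p^2t/L\le\delta$. Lemma 4 and $16\sqrt2<23$ give the claim.

(b) Set $\ell=\lfloor k/2\rfloor$, $N=\lfloor(n/k)^{1/4}\rfloor\ge16$, $t=\sqrt{\log N}$ and $p=\log(N)^2/n$. Then $\ell N^2p\le1/2$. Give mass $p$ to each of the points
$$x_{j,l}=H((j-1)N+l)\mathbf e\qquad(1\le j\le\ell,\ 1\le l\le N),$$
and the remaining mass to $0$. The function $b(u)=\sigma(Lu+1)-\sigma(Lu-1)$ satisfies $0<b\le b(0)<1/2$ and $|b'|\le L/4$, and both $b$ and $b'$ vanish at infinity. For $\theta\in\{1,\dots,N\}^\ell$ put
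$$m_\theta(x)=\sum_{j=1}^\ell b\big(x^{(1)}-x_{j,\theta_j}^{(1)}\big).$$
Then $m_\theta\in\mathcal F_k$, and for large $H$ we have $\|m_\theta\|_\infty\le1/2$ and $\operatorname{Lip}(m_\theta)\le L$. Let $Y$ have conditional mean $m_\theta(X)$, taking the values $\pm1/2$ if $X=0$ and $\pm t$ otherwise. Then $\mathbf Ee^{Y^2}\le e^{1/4}+\ell N^2p\le2$.

As $H\to\infty$, $m_\theta(x_{j,l})\to b(0)I_{\{l=\theta_j\}}$ and $m_\theta(0)\to0$. The sample space is finite and estimates may be restricted to $[-1,1]$. So the Bayes risk for uniform $\theta$ is continuous in these finitely many values, and it suffices to bound it in the limit.

Fix $j$ and condition on the other coordinates of $\theta$. Compare the law of the sample with the law in which the regression function vanishes on block $j$. The Kullback–Leibler divergence is at most $np\,b(0)^2/t^2\le\frac14\log N$. By Fano's inequality, the index maximizing $l\mapsto m_n(x_{j,l})$ differs from $\theta_j$ with probability at least $1-\frac14-\frac{\log2}{\log N}\ge\frac12$. In that event block $j$ contributes at least $p\,b(0)^2/2$ to the $L_2$ error. The Bayes risk is therefore at least $\ell p\,b(0)^2/4\ge c\,k\log(n/k)^2/n$. $\square$

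**Proof of Theorem 3.** Put $V=12\Gamma(L_j)+2\lambda\max_{i\le j}\kappa(g_i^*)+S$. On $G$, Lemma 3 gives
$$\bar M(g)\ge\tfrac18\|Tg-m\|^2-V\quad\text{if }\operatorname{Lip}(g)\le L_j,\qquad\bar M(g_i^*)\le3\cdot4^{-i}+V. \tag{10}$$
Suppose that $G$ occurs and $V\le1$. Let $l\le j$ be the largest index with $4^{-l}\ge V$. For $i\le l$, (10) shows that $M(g_i^*)$ exceeds the infimum over $\operatorname{Lip}(g)\le L_i$ by at most $5\cdot4^{-i}$. Also $\|g_i^*-g_{i-1}^*\|_\infty\le3\cdot2^{-i}$. Hence $g_0^*,\dots,g_l^*$ is a chain, and $J\ge l$.

The selected chain satisfies $\bar M(\hat g_l)\le\bar M(g_l^*)+6\cdot4^{-l}\le10\cdot4^{-l}$. By (10), $\|T\hat g_l-m\|^2\le88\cdot4^{-l}$. Since $\|\hat g_J-\hat g_l\|_\infty\le3\cdot2^{-l}$,
$$\|\tilde m_n-m\|^2\le169\cdot4^{-l}\le169\,(4^{-j}+4V).$$
If $V>1$, the last bound is trivial. The event $G^c$ contributes at most $4/n$ to the risk. Taking expectations completes the proof. $\square$

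The following approximation result is proved in Appendix B.

**Lemma 5** *Let $D$ be the unit ball. There is $c_2=c_2(d,s,C)\ge1$ such that for all $m\in\mathcal B_{s,C}$ and $i\ge0$ some network $g$ satisfies*
$$\|g-m\|_\infty\le2^{-i},\qquad|g|_s\le c_2,\qquad\operatorname{Lip}(g)\le c_2\,2^{i(1-\rho)/\rho}.$$

**Proof of Theorem 4.** *Upper bounds.* By Lemma 5 and Theorem 3, the risk is at most $c(4^{-j}+r_n+\mathbf E\Gamma(L_j))$ for every $j\le n$. In case (a), concavity gives $\mathbf E\Gamma(L_j)\le L_j\psi(\delta)$, and we set $\eta=\psi(\delta)^{\rho/(1+\rho)}$. In case (b), (5) gives $\mathbf E\Gamma(L_j)\le L_j^2\delta^2$, and we set $\eta=\delta^\rho$. Take the largest $j\le n$ with $2^{-j}\ge\eta$. In both cases $4^{-j}\le4\eta^2+4^{-n}$ and $\mathbf E\Gamma(L_j)\le c\eta^2$. So the risk is at most $c(r_n+\eta^2)$.

*The lower bound $r_n$.* This is a standard application of Assouad's lemma to exact data (Tsybakov (2009), Theorem 2.12). For $f(x)=e^{-\|x\|_2^2/2}\cos(\omega_0^Tx+b)$, the transform $\hat f$ is a combination of Gaussians centered at $\pm\omega_0$. Hence
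$$\int\|\omega\|_2^s|\hat f(\omega)|\,d\omega\le c(1+\|\omega_0\|_2)^s. \tag{11}$$
Let $X$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$, $R=\lceil n^{1/(2d+2s)}\rceil$ and $\gamma=c_3R^{-d-s}$. For signs $\theta_\nu$ set
$$m_\theta(x)=\gamma\,e^{-\|x\|_2^2/2}\sum_{\nu\in\{1,\dots,R\}^d}\theta_\nu\cos(\pi\sqrt d\,\nu^Tx).$$
For small $c_3$ we have $|m_\theta|\le1/4$ and, by (11), $m_\theta\in\mathcal B_{s,C}$. Let $Y=\pm1/2$ with conditional mean $m_\theta(X)$. If two sign vectors differ in one place, the divergence between the laws of the samples is at most $22n\gamma^2\le22c_3^2$. The cosines are orthogonal in $L_2(\mathbf P_X)$ with squared norm $1/2$. If $\hat t_\nu$ are the coefficients of $e^{\|x\|_2^2/2}m_n(x)$ with respect to them, Bessel's inequality gives
$$\|m_n-m_\theta\|^2\ge\frac1{2e}\sum_\nu(\hat t_\nu-\gamma\theta_\nu)^2.$$
Assouad's lemma now bounds the minimax risk below by $c\gamma^2R^d\ge c\,r_n$.

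*The lower bounds in $\delta$.* Let $\delta>0$. There is $c_4\in(0,1/2]$ such that for each $h\in(0,1]$ the class $\mathcal B_{s,C}$ contains an odd function $f_h$ with $f_h(h\mathbf e)=c_4h^\rho$. For $s\ge1$ take a multiple of $x^{(1)}e^{-\|x\|_2^2/2}$. For $s<1$ take a multiple of $\sin(\pi x^{(1)}/(2h))e^{-\|x\|_2^2/2}$ and use (11).

For (a), apply Lemma 4 with $h=(a/c_4)^{1/\rho}$, so that the regression functions are $0$ and $f_h$. Fix $p_0\le1/e$ such that $h\le1$ for all $p\le p_0$, and let $\delta_0$ be the value of $2ph$ at $p_0$. For $\delta\le\delta_0$ choose $p\le p_0$ with $2ph=\delta$. Then $\delta t=2a(a/c_4)^{1/\rho}$. Moreover $t\ge1$ and $\delta\ge p^{1+1/\rho}$, so $\log(e/\delta)\le(2+1/\rho)t^2$. The minimax risk is thus at least
$$\frac{a^2}8=c\,(\delta t)^{\frac{2\rho}{1+\rho}}\ge c\,\psi(\delta)^{\frac{2\rho}{1+\rho}}.$$
For $\delta>\delta_0$ use monotonicity in $\delta$.

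For (b), let $X$ be uniform on $\{\pm\delta\mathbf e\}$ and $\bar X_i=0$. The models $Y=f_\delta(X)$ and $Y=-f_\delta(X)$ give the same law of the data. So one of the two risks is at least $\|f_\delta\|^2=c_4^2\delta^{2\rho}$. $\square$

## A Proof of Lemma 1

Covers of function classes refer to the norm $(\frac1n\sum_if(z_i)^2)^{1/2}$.

*Step 1. For $k\le n$, the class $\mathcal F_k$ has a $1/n$-cover with at most $n^{ck}$ elements.*

The subgraphs of single neurons have VC dimension at most $d+2$. Hence single neurons have $\eta$-covers of size at most $\eta^{-c}$ for $\eta<1/4$ (Györfi et al. (2002), Theorems 9.4 and 9.5 and Lemma 16.3). Use such a cover with $\eta=1/(2n^3)$ for each neuron, and round each outer weight toward zero to a multiple of $1/(2n(k+1))$.

*Step 2. For $B,\varepsilon>0$, the set $\{f:|f|_s\le B\}$ has an $\varepsilon$-cover of log-cardinality at most $c(B/\varepsilon)^{2d/(d+2s)}$.*

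The exponent is known, see Ma, Siegel and Xu (2022). We include a proof that is uniform in the $z_i$ and loses no logarithm. We may assume $B=1$ and $\varepsilon<1$. Write $f=\sum\theta_\nu\varphi_\nu$ with $\sum(1+\|\nu\|_2)^s|\theta_\nu|\le2$. Define $R\ge1$ by $3(3^d+2)R^{-d-2s}=\varepsilon^2$, and put $\eta=R^{-d-s}$.

Round the $\theta_\nu$ independently and without bias to neighboring multiples $\tilde\theta_\nu$ of $\eta$. Then $\mathbf E|\tilde\theta_\nu|=|\theta_\nu|$ and $\operatorname{Var}\tilde\theta_\nu\le\min\{\eta^2,\eta|\theta_\nu|\}$. Splitting at $\|\nu\|_2=R$, the expected squared distance of $\sum\tilde\theta_\nu\varphi_\nu$ from $f$ is at most
$$(3R)^d\eta^2+2\eta R^{-s}=\varepsilon^2/3.$$
By Markov's inequality, some outcome has distance at most $\varepsilon$ and satisfies $\sum(1+\|\nu\|_2)^s|\tilde\theta_\nu|\le6$. The number of families of multiples of $\eta$ with the latter property is at most
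$$e^{6R^d}\prod_\nu\sum_{l\in\mathbb Z}e^{-|l|(1+\|\nu\|_2)^s/R^s}=\exp\Big(6R^d+\sum_\nu F\Big(\frac{1+\|\nu\|_2}R\Big)\Big),$$
where $F(u)=\log\coth(u^s/2)$. The function $F$ is decreasing, has a logarithmic singularity at zero, and decays like $e^{-u^s}$. So the last sum is at most
$$c\sum_{j\ge1}j^{d-1}F(j/R)\le cR^d\int_0^\infty(1+u)^{d-1}F(u)\,du\le cR^d.$$

*Step 3. Reduction.* Put $W(g)=\sum_i(U_i\xi_iv_i(g)-v_i(g)^2)$. The assumption gives $\sum_i\xi_i^2\le128n\log3$ and $\xi_i^2\le b^2:=128\log(3n)$. In particular $W(g)\le\frac14\sum_i\xi_i^2\le36n$. Taking $c_0\ge36$ large, it therefore suffices to show that, outside an event of probability $c/n$, all $g$ with $\kappa(g)\le1$ satisfy $W(g)\le cn\kappa(g)$. We treat the two terms in the definition of $\kappa$ separately.

*Step 4. The first term.* For a fixed function $f$,
$$\mathbf E\,e^{2W(f)/b^2}\le\exp\sum_i\Big(\frac{2\xi_i^2v_i(f)^2}{b^4}-\frac{2v_i(f)^2}{b^2}\Big)\le1.$$
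So with probability at least $1-n^{-2}$, all elements of the cover of $\mathcal F_k$ from Step 1 satisfy $W(f)\le ck\log(n)^2$. Passing from such an $f$ to a network $g$ within distance $1/n$ changes $W$ by at most $\sum_i(|\xi_i|+4)|f(z_i)-g(z_i)|\le c$. A union bound over $k\le n$ finishes this case.

*Step 5. The second term.* Choose a power of two $B$ with $1+|g|_s\le B\le2(1+|g|_s)$. Since $\kappa(g)\le1$, at most $c\log n$ values of $B$ occur. Divide the indices into the sets
$$I_l=\{i:l-1\le|\xi_i|<l\},\qquad1\le l\le b+1.$$
Their sizes satisfy $n_l\le3n\exp(-(l-1)^2/128)$.

We use Dudley's inequality in the following form (Vershynin (2018), Theorem 8.1.6). Suppose a set of vectors lies in the Euclidean ball of radius $r$ and has covering numbers $N(\varepsilon)$, and $|\xi_i|\le l$. Then with probability at least $1-2e^{-u^2}$, the supremum of $\sum_iU_i\xi_iv_i$ over the set is at most
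$$cl\Big(\int_0^{2r}\sqrt{\log N(\varepsilon)}\,d\varepsilon+r(1+u)\Big).$$
Apply this to the vectors $v=(v_i(g))_{i\in I_l}$ with $|g|_s\le B$ and $\|v\|_2\le r$. Put $q=d/(d+2s)<1$. By Step 2, $\sqrt{\log N(\varepsilon)}\le c(B\sqrt{n_l}/\varepsilon)^q$. Hence, with probability at least $1-2n^{-2}$, all these vectors satisfy
$$\sum_{i\in I_l}U_i\xi_iv_i\le cl\big((B\sqrt{n_l})^qr^{1-q}+r\sqrt{\log n}\big).$$
Outside an event of probability $c/n$, this holds for all $B$, all $l$ and all powers of two $r\in[1,4\sqrt n]$.

For a given $v$, take the smallest such $r\ge\|v\|_2$, so that $\|v\|_2^2\ge(r^2-1)/4$. Subtract this and maximize over $r>0$. Since $2q/(1+q)=d/(d+s)$, we obtain
$$\sum_{i\in I_l}(U_i\xi_iv_i-v_i^2)\le cl^2\big((B\sqrt{n_l})^{\frac d{d+s}}+\log n\big).$$
Summing over $l$ and using the bound on $n_l$ gives
$$W(g)\le c(B\sqrt n)^{\frac d{d+s}}+c\log(n)^{5/2}\le c\,n\,(1+|g|_s)^{\frac d{d+s}}r_n.\qquad\square$$

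## B Proof of Lemma 5

Fix a smooth function $\chi$ with compact support in $(-\pi,\pi)^d$ and $\chi=1$ on $D$, and fix an integer $N>d+s$. Expanding $\chi f$ in the basis $(\varphi_\nu)$ shows that
$$|f|_s\le c\sum_\nu(1+\|\nu\|_2)^s|\widehat{\chi f}(\nu)|.$$
This has two consequences:
$$|f|_s\le c\,\|f\|_{C^N([-\pi,\pi]^d)},\qquad|f|_s\le c\int(1+\|\omega\|_2)^s|\hat f(\omega)|\,d\omega. \tag{12}$$
The first follows by integration by parts. The second, for continuous integrable $f$, follows from $\widehat{\chi f}=c\,\hat\chi*\hat f$ and
$$\sum_\nu(1+\|\nu\|_2)^s|\hat\chi(\nu-\omega)|\le c(1+\|\omega\|_2)^s.$$

Let $\phi$ be a real Schwartz function whose Fourier multiplier takes values in $[0,1]$ and equals 1 on the unit ball. Since $|m|\le1$, the derivatives of $m*\phi$ up to order $N$ are bounded by $c$. The transform of $m-m*\phi$ is bounded in modulus by $|\hat m(\omega)|I_{\{\|\omega\|_2>1\}}$. Applying (12) to these two parts, we can write $m=\sum\theta_\nu\varphi_\nu$ on $D$ with
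$$\sum_\nu(1+\|\nu\|_2)^s|\theta_\nu|\le C',\qquad 1\le C'\le c(1+C).$$

Let $f$ be the part of this series with $1+\|\nu\|_2\le R$, where $R=(2^{i+1}C')^{1/s}$. Then
$$\|f-m\|_\infty\le2^{-i-1},\qquad|f|_s\le C',\qquad\operatorname{Lip}(f)\le C'R^{1-\rho}\le c\,2^{i(1-\rho)/\rho}.$$
Networks with a smooth nonpolynomial activation approximate every smooth function uniformly on compact sets, together with all derivatives up to order $N$ (Pinkus (1999), Theorem 4.1). By (12), there is therefore a network $g$ with $\|g-f\|_\infty\le2^{-i-1}$, $|g-f|_s\le1$ and $\operatorname{Lip}(g-f)\le1$. This network has the required properties. $\square$
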